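\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\one}{\boldsymbol{1}}

\title{\bf Joint tails of every order for max-infinitely divisible spatial models with positive-stable factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Environmental risk often depends on many sites being extreme at once, yet the tail properties of spatial models are usually known only for pairs. Zhang, Ma, Wikle and Huser gave the pairwise tail dependence coefficients of the max-infinitely divisible (max-id) model behind their emulator, the XVAE. We determine the joint tail of this model at any finite set of sites and for thresholds growing at arbitrary polynomial rates, and we allow each knot its own stability index. The exponent solves a covering problem and the constant is explicit. For two sites, this corrects one of the earlier coefficients. For the original model we then bound the relative error uniformly in the number of sites, and find the sharp rates at which that number may grow with the threshold. Finally, we prove a converse. With knot-specific indices, the model reproduces the tail exponents of all subvectors of any max-id vector with power-law joint tails, and simultaneously approximates all of its limit functions.
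\end{abstract}

\section{Introduction}
A marine heatwave is an event in which a whole region is unusually warm at the same time. To emulate such events, \citet{ZMWH} built a variational autoencoder, the XVAE, around a max-infinitely divisible (max-id) model, and fitted it to 16,703 grid cells in the Red Sea. The model attaches a positive-stable variable, possibly exponentially tilted, to each of finitely many knots. Their main theoretical result (Theorem~3.3 of the arXiv version) gives the tail dependence coefficients $\chi$ and $\eta$ of a pair of sites.

Pairwise coefficients do not determine the probability that a region is extreme. Even a limit theorem for each fixed set of sites leaves open whether the limit is relevant when there are thousands of them. It is also natural to ask which joint tails a decoder of this form can produce at all.

We make three contributions. First, Theorem~\ref{thm:main} gives the exact asymptotics of the joint exceedance probability at any finite set of sites, with a separate threshold rate at each site and a separate stability index at each knot. Second, Theorem~\ref{thm:high} shows that for the original model the formula remains valid in growing dimension. Under a non-degeneracy condition on the weights, the number of sites reached by an un-tilted knot may be exponential in a power of the return period, while the number of other sites may be only a power of it. Both growth rates are sharp. Third, Theorem~\ref{thm:converse} identifies all families of tail exponents that the extended model can have, and shows that it approximates the joint tails of all orders of any max-id vector for which these are power laws.

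Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:method} defines the model and states the results, and Section~\ref{sec:conclusion} discusses their scope. The proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}
\subsection{Joint tails of spatial extremes}
Let $(X_1,\ldots,X_n)$ have continuous margins $F_j$. For a nonempty set $J\subseteq\{1,\ldots,n\}$, put
\[
P_J(\bv)=\Pr\{F_j(X_j)>e^{-v_j}\text{ for all }j\in J\}.
\]
A quantile level $u$ corresponds to $v=-\log u\sim1-u$. Following \citet{LT}, we define $\eta_J$ by $P_J(v\one)=\mathcal L(1/v)v^{1/\eta_J}$, with $\mathcal L$ slowly varying, and we put $\chi_J=\lim_{v\to0}P_J(v\one)/v$. The number $1/\eta_J$ is the tail order of \citet{HJ}. Thresholds of the more general form $v_j=x_jv^{w_j}$ were studied by \citet{WT}.

A random vector is associated if bounded nondecreasing functions of it are nonnegatively correlated. Independent variables are associated \citep{EPW}, and so are max-id vectors \citep[Proposition~5.29]{Res}. A max-id vector also has an exponent measure \citep[Proposition~5.8]{Res}. On the present scale, this is a measure $\Lambda$ on $[0,\infty]^n$ such that, for all sets of sites $A$ and all $v_j>0$,
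\begin{equation}\label{eq:exponent}
\Pr\{F_j(X_j)\le e^{-v_j}\text{ for all }j\in A\}=\exp\{-\Lambda(\xi:\xi_j<v_j\text{ for some }j\in A)\}.
\end{equation}

\subsection{Factor models for extremes}
The model of \citet{ZMWH} descends from those of \citet{RS} and \citet{BSH}. The later tail results that we know of for it and its relatives concern one or two sites. \citet{MZW} show, under moment conditions, that these tails keep their order when the noise is replaced by another with the same tail index. \citet{SZRS} and \citet{SZS} study pairwise coefficients of related scale mixtures.

Several ideas used below come from the multivariate literature. A single latent factor gives an Archimedean copula, whose tails are treated by \citet{CS} and \citet{HJ}. The result closest to Theorem~\ref{thm:main} is that of \citet{DFK}. For linear maps of independent factors with a common tail index, they obtain exponents that count the factors needed to reach the rare set. \citet{JD} obtain exponents for random products by optimizing over the logarithmic sizes of the factors. The dimension is fixed in all of these works.

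Superposing independent components with different tail weights is a known way of generating hidden regular variation; see \citet{DR}, and \citet[Example~2.3(4)]{Sib} for a bivariate shock model. Spectral representations of hidden limits are given by \citet{RL} and \citet{dHZ}. \citet{FMN} show that max-linear and generalized logistic laws are dense among max-stable laws. That is a statement about tail order one, and Theorem~\ref{thm:converse} is its counterpart for all orders at once.

\section{Methodology}\label{sec:method}
\subsection{A max-id model with knot-specific indices}
Take $K$ knots, with indices $\alpha_k\in(0,1)$ and tilting parameters $\gamma_k\ge0$. Let $Z_1,\ldots,Z_K$ be independent exponentially tilted positive-stable variables \citep{Hou}, so that
\[
\E e^{-sZ_k}=e^{-\psi_k(s)},\qquad \psi_k(s)=(\gamma_k+s)^{\alpha_k}-\gamma_k^{\alpha_k}.
\]
Let $\omega_{kj}\ge0$ be weights with $\sum_k\omega_{kj}=1$, and define
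\begin{equation}\label{eq:model}
X_j=\epsilon_jS_j^{\alpha_0},\qquad S_j=\sum_{k=1}^Ka_{kj}Z_k,\qquad a_{kj}=\omega_{kj}^{1/\alpha_k}.
\end{equation}
The $\epsilon_j$ are independent of each other and of the $Z_k$, with $\Pr(\epsilon_j\le x)=\exp\{-(x/\tau)^{-1/\alpha_0}\}$ for some $\tau,\alpha_0>0$. The model of \citet{ZMWH} is the case $\alpha_k\equiv\alpha$, with weights given by compactly supported radial basis functions. We allow any weight matrix, as do \citet{MZW}.

Conditioning on the $Z_k$ gives the joint distribution function
\[
F(x_1,\ldots,x_n)=\exp\Big[-\sum_k\psi_k\Big\{\sum_ja_{kj}(x_j/\tau)^{-1/\alpha_0}\Big\}\Big],
\]
which is max-id because the $Z_k$ are infinitely divisible. It also gives
\begin{equation}\label{eq:P}
P_J(\bv)=\E\prod_{j\in J}(1-e^{-\lambda_jS_j}),\qquad\text{where $\lambda_j$ solves }\sum_k\psi_k(a_{kj}\lambda_j)=v_j.
\end{equation}

\subsubsection{Marginal and joint tails}
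Let $\D=\{k:\gamma_k=0\}$ be the set of un-tilted knots, and let $\D_j=\{k\in\D:\omega_{kj}>0\}$. We call site $j$ \emph{heavy} if $\D_j\ne\emptyset$, and \emph{light} otherwise. For a heavy site, put
\[
\beta_j=\min_{k\in\D_j}\alpha_k,\qquad c_j=\sum_{k\in\D_j:\,\alpha_k=\beta_j}\omega_{kj}.
\]
For a light site, put $\beta_j=1$ and $c_j=\E S_j$. A tilted knot has $\psi_k(s)\sim s\,\E Z_k$ as $s\to0$, so in both cases
\begin{equation}\label{eq:lambda}
\lambda_j\sim(v_j/c_j)^{1/\beta_j},\qquad v_j\to0.
\end{equation}

Fix a set $J$ with heavy part $H$ and light part $L$, of sizes $n_H$ and $n_L$. Fix also $\bw,\bx\in(0,\infty)^J$, and put $\rho_j=w_j/\beta_j$. An un-tilted $Z_k$ exceeds $v^{-r_k}$ with probability of order $v^{\alpha_kr_k}$. This leads to the covering problem
\begin{equation}\label{eq:cover}
\kappa_H(\bw)=\min\Big\{\sum_{k\in\D}\alpha_kr_k:\ r\in[0,\infty)^{\D},\ \max_{k\in\D_j}r_k\ge\rho_j\text{ for all }j\in H\Big\}.
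\end{equation}
Its set $\mathcal R$ of minimizers is finite, because rounding each $r_k$ down to $\{0\}\cup\{\rho_j:j\in H\}$ preserves feasibility. For $r\in\mathcal R$, let
\[
I_r=\{k:r_k>0\},\quad T_r=\Big\{j\in H:\max_{k\in\D_j}r_k=\rho_j\Big\},\quad b^r_{kj}=a_{kj}(x_j/c_j)^{1/\beta_j}\,1\{r_k=\rho_j\}.
\]
Finally, for a set of knots $I$, a set of sites $T$ and a nonnegative array $b$, define
\begin{equation}\label{eq:q}
q(I,T;b)=\sum_{A\subseteq T}(-1)^{|A|+|I|}\prod_{k\in I}\Big(\sum_{j\in A}b_{kj}\Big)^{\alpha_k}.
\end{equation}
Empty products equal one.

\begin{theorem}\label{thm:main}
In model~\eqref{eq:model}, let $v_j=x_jv^{w_j}$ for $j\in J$. Then, as $v\to0$,
\[
P_J(\bv)\sim C_J(\bx,\bw)\,v^{\kappa_H(\bw)+\sum_{j\in L}w_j},
\]
where
\[
C_J(\bx,\bw)=\E\Big(\prod_{j\in L}\frac{x_jS_j}{c_j}\Big)\sum_{r\in\mathcal R}q(I_r,T_r;b^r)\in(0,\infty).
\]
\end{theorem}

The proof is in Section~\ref{proof:main}. In particular, no logarithmic factor appears, even when \eqref{eq:cover} has several solutions. We write $C_J(\bx)=C_J(\bx,\one)$ and $C_J=C_J(\one)$. A \emph{cover} of $H$ is a set $I\subseteq\D$ that meets $\D_j$ for every $j\in H$, and $m$ denotes the smallest size of a cover.

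\begin{corollary}\label{cor:eta}
\begin{enumerate}[(a)]
\item If $\alpha_k\equiv\alpha$, then, with $b_{kj}=(\omega_{kj}/c_j)^{1/\alpha}$,
\[
\eta_J=\frac1{m+n_L},\qquad C_J=\E\Big(\prod_{j\in L}\frac{S_j}{c_j}\Big)\sum_{\text{covers }I,\ |I|=m}q(I,H;b).
\]
\item For general indices, let $\alpha_{ij}=\min\{\alpha_k:k\in\D_i\cap\D_j\}$, with $\min\emptyset=\infty$. Then, for $i\neq j$,
\[
\eta_{ij}=\max\Big\{\frac12,\ \frac{\min(\beta_i,\beta_j)}{\alpha_{ij}}\Big\}.
\]
\end{enumerate}
\end{corollary}

For two sites that share an un-tilted knot, the constant in (a) is the coefficient $\chi_{ij}$ of \citet{ZMWH}. Larger sets carry new information. If three sites share an un-tilted knot in pairs but have none in common, then every pair has $\eta_{ij}=1$, while $\eta_{123}=1/2$.

\begin{remark}
Theorem~3.3(b) of \citet{ZMWH} gives $\eta_{ij}=\alpha/(\alpha+1)$ for a light and a heavy site that share a knot. The correct value is $1/2$. No smaller value is possible, since association gives $P_{ij}(v\one)\ge(1-e^{-v})^2$. The product of the two marginal tails appears in their expansion but is not carried into its last step. Thus the original model has only the pairwise values $\eta_{ij}\in\{1/2,1\}$, whereas knot-specific indices give the whole interval $[1/2,1]$.
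\end{remark}

\subsection{Joint tails at a growing number of sites}
The inclusion--exclusion formula for $P_J$ has $2^{|J|}$ terms that nearly cancel, so termwise error bounds deteriorate exponentially with $|J|$. The following bound does not depend on the number of sites or on the weights.

\begin{proposition}\label{prop:free}
Suppose that no knot is tilted and that $0<v_j\le v\le1/10$ for all $j\in J$. Let $Q=\sum_{I\subseteq\D}q\{I,J;(\lambda_ja_{kj})\}$. Then
\[
\Big|\frac{Q}{P_J(\bv)}-1\Big|\le\prod_{k=1}^K\{1+18\,\Gamma(1-\alpha_k)\,v\}-1.
\]
\end{proposition}

The proof, in Section~\ref{proof:free}, continues the conditional exceedance probability to complex values of the latent variables. For a common index and small $Kv$ the bound has order $Kv$. This order is attained by $K$ sites with one knot each, for which $P_J(v\one)=(1-e^{-v})^K$ and $Q=v^K$.

We now return to the original model, with both kinds of knots.

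\begin{theorem}\label{thm:high}
Fix $K$, $\alpha_k\equiv\alpha$, $\gamma_1,\ldots,\gamma_K$ and $\omega_*>0$. There is a constant $M$, depending only on these quantities, with the following property. Take any weights and any finite set of sites $J$ such that some cover $I_*$ of size $m$ satisfies
\begin{equation}\label{eq:nondeg}
\sum_{k\in I_*}\omega_{kj}\ge\omega_*\quad\text{for all }j\in H.
\end{equation}
Put $\Delta=v\{\log(3+n_H)\}^{\alpha(m-1)_+}+n_L^2v+(1+n_L)v^{1/\alpha-1}$. Then
\begin{equation}\label{eq:high}
\Big|\frac{P_J(v\one)}{C_J\,v^{m+n_L}}-1\Big|\le M\Delta\qquad\text{whenever }M\Delta\le1.
\end{equation}
Hence $P_J(v\one)\sim C_Jv^{m+n_L}$ as $v\to0$, with $J$ depending on $v$, provided that
\begin{equation}\label{eq:range}
\{\log(3+n_H)\}^{\alpha(m-1)_+}=o(v^{-1})\qquad\text{and}\qquad n_L=o\big(v^{-\min(1/2,\,1/\alpha-1)}\big).
\end{equation}
For every $\alpha\in(0,1)$, this conclusion fails in general if either $o$ is replaced by $O$. For the first condition, it fails for every $m\ge2$.
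\end{theorem}

The proof is in Section~\ref{proof:high}. If all sites are heavy and one knot covers them as in \eqref{eq:nondeg}, their number is unrestricted. The admissible number of light sites changes form at $\alpha=2/3$. Above this value, the large tilted variables needed by the light sites first become noticeable through their effect on the heavy sites.

\begin{remark}
Condition~\eqref{eq:nondeg} allows individual weights to be arbitrarily small. Suppose that $\omega_{kj}=\omega_k(s_j)$ for continuous functions $\omega_k$. If a compact region is covered by $m$ of the sets $\{\omega_k>0\}$, $k\in\D$, but not by the closures of fewer, then \eqref{eq:nondeg} holds with one $\omega_*$ for all sufficiently dense finite subsets of the region.
\end{remark}

\subsection{The range of attainable joint tails}
The tail orders $\kappa_J=1/\eta_J$ of an associated vector, when they exist, satisfy
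\begin{equation}\label{eq:sub}
\kappa_{\{j\}}=1,\qquad \kappa_J\le\kappa_{J\cup J'}\le\kappa_J+\kappa_{J'}\quad\text{for all nonempty }J,J',
\end{equation}
because $P_J\ge P_{J\cup J'}\ge P_JP_{J'}$. Model~\eqref{eq:model} is subject to no other constraint.

\begin{theorem}\label{thm:converse}
\begin{enumerate}[(a)]
\item A family $(\kappa_J)$, indexed by the nonempty subsets of $\{1,\ldots,n\}$, is the family of tail orders of some model~\eqref{eq:model} if and only if it satisfies \eqref{eq:sub}.
\item Let $Y$ be an $n$-variate vector with continuous margins. Suppose that, for every nonempty $J$ and every $\bx\in(0,\infty)^n$, its joint exceedance probabilities satisfy
\[
P^Y_J(v\bx)\sim C^Y_J(\bx)\,v^{\kappa_J}\quad\text{as }v\to0,\qquad 0<C_J^Y(\bx)<\infty.
\]
Suppose also that $Y$ is max-id, or that $\kappa_{J\cup J'}<\kappa_J+\kappa_{J'}$ for all nonempty $J,J'$. Then for every $\varepsilon\in(0,1)$ there is a model~\eqref{eq:model}, with no tilted knots, such that for all $J$
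\[
\frac1{\eta_J}=\kappa_J\qquad\text{and}\qquad\sup_{\bx\in[\varepsilon,1/\varepsilon]^n}\Big|\frac{C_J(\bx)}{C^Y_J(\bx)}-1\Big|\le\varepsilon.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{proof:converse}. In (b), one model approximates all $2^n-1$ joint exceedance probabilities with limiting relative error at most $\varepsilon$, although they may decay at different rates. By Corollary~\ref{cor:eta}(a), this is impossible with a common index as soon as one $\kappa_J$ is not an integer.

\section{Concluding remarks}\label{sec:conclusion}
In the model of \citet{ZMWH}, the tail order of a set of sites is the number of light sites plus the number of un-tilted knots needed to cover the others. Letting the stability index vary between knots removes the restriction to integer orders. The distribution function remains explicit and the sites remain conditionally independent, as the XVAE decoder requires.

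The results have some limits. Theorem~\ref{thm:high} treats a common index and equal thresholds, and we have not made its constant explicit. Its counterexamples and the constructions in Theorem~\ref{thm:converse} use freely chosen weights, and the latter may need many knots. Theorem~\ref{thm:converse}(b) excludes targets with logarithmic factors in their joint tails, such as Gaussian copulas with nonzero correlation. By Theorem~\ref{thm:main}, this last restriction cannot be removed within model~\eqref{eq:model}.

\appendix
\numberwithin{equation}{section}
\section{Technical details}\label{sec:proofs}
The letter $M$ denotes a finite positive constant that may change from one occurrence to the next. We write $\asymp$ when a ratio is bounded above and below by positive constants.

\subsection{The latent variables and the coefficients $q$}
The positive-stable law with Laplace transform $e^{-s^\alpha}$ has L\'evy density
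\[
\nu_\alpha(z)=\frac{\alpha z^{-1-\alpha}}{\Gamma(1-\alpha)},\qquad\text{so that}\qquad \int_0^\infty(1-e^{-sz})\nu_\alpha(z)\,dz=s^\alpha.
\]
Its density $f_\alpha$ is bounded, and $f_\alpha\sim\nu_\alpha$ at infinity \citep{Nol}. Hence $f_\alpha\le M\nu_\alpha$ on $(0,\infty)$. For such a variable $Z$, and for $t,y>0$,
\begin{equation}\label{eq:tail}
\Pr(Z\ge y)\asymp\min(1,y^{-\alpha}),\qquad \Pr(t^{1/\alpha}Z\ge y)\ge1-\exp\Big\{-\frac{ty^{-\alpha}}{\Gamma(1-\alpha)}\Big\}.
\end{equation}
The second bound holds because $t^{1/\alpha}Z$ is distributed as the sum of the points of a Poisson process with intensity $t\nu_\alpha$.

A tilted variable has density $e^{\gamma^\alpha-\gamma z}f_\alpha(z)$ with $\gamma>0$. Uniformly over integers $d\ge1$, it satisfies
\begin{equation}\label{eq:mom}
\E Z^d\asymp\gamma^{-d}\,\Gamma(d-\alpha).
\end{equation}
The upper bound follows from $f_\alpha\le M\nu_\alpha$. For the lower bound, $f_\alpha\ge\nu_\alpha/2$ on some half-line, and the mass of this half-line under the gamma law with shape $d-\alpha$ and rate $\gamma$ increases with $d$.

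For a nonnegative array $b$ and a set of sites $T$, write $b_k(A)=\sum_{j\in A}b_{kj}$ and
\begin{equation}\label{eq:g}
g(z)=\prod_{j\in T}\Big\{1-\exp\Big(-\sum_kb_{kj}z_k\Big)\Big\}=\sum_{A\subseteq T}(-1)^{|A|}\prod_ke^{-b_k(A)z_k}.
\end{equation}

\begin{lemma}\label{lem:q}
Let $k$ range over $I$ in \eqref{eq:g}. Suppose that each $k\in I$ has a private site, meaning a site $j\in T$ with $b_{lj}=0$ for all $l\in I\setminus\{k\}$. Then
\[
q(I,T;b)=\int_{(0,\infty)^I}g(z)\prod_{k\in I}\nu_{\alpha_k}(z_k)\,dz_k.
\]
\end{lemma}
\begin{proof}
The function $g$ vanishes when any $z_k$ is zero, so it is unchanged by each operator $g\mapsto g-g|_{z_k=0}$. Applying all these operators to \eqref{eq:g} gives $g(z)=\sum_A(-1)^{|A|}\prod_{k\in I}(e^{-b_k(A)z_k}-1)$. Now integrate term by term.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:eta}}\label{proof:main}
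\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W=\prod_{j\in L}(1-e^{-\lambda_jS_j})$. It depends only on the tilted variables, which have all moments, and $W\le\prod_{j\in L}\lambda_jS_j$. By \eqref{eq:lambda} and dominated convergence,
\begin{equation}\label{eq:W}
\E W\sim v^{\sum_Lw_j}\,\E\prod_{j\in L}\frac{x_jS_j}{c_j}.
\end{equation}
Number the knots so that the un-tilted ones come first. Applying the identity
\[
1-e^{-\sum_kt_k}=\sum_k(1-e^{-t_k})e^{-\sum_{l<k}t_l}
\]
at each heavy site gives
\[
\prod_{j\in H}(1-e^{-\lambda_jS_j})=\sum_\sigma g_\sigma(Z),\qquad 0\le g_\sigma(z)\le\prod_{j\in H}\min\{1,Mv^{\rho_j}z_{\sigma(j)}\}.
\]
Here $\sigma$ assigns to each $j\in H$ a knot with $\omega_{\sigma(j)j}>0$. If $\sigma(H)\subseteq\D$, then $g_\sigma$ depends only on the un-tilted coordinates. The sum of these particular terms is
\[
g_0(z)=\prod_{j\in H}\Big\{1-\exp\Big(-\lambda_j\sum_{k\in\D}a_{kj}z_k\Big)\Big\}.
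\]

\emph{Negligible assignments.} For $k\in\D$, let $r^\sigma_k=\max\{\rho_j:\sigma(j)=k\}$, with $\max\emptyset=0$. For these knots, $\E\min(1,sZ_k)\le Ms^{\alpha_k}$. Independence therefore gives
\[
\E\{Wg_\sigma(Z)\}=O\big(v^{\sum_Lw_j+e(\sigma)}\big),\qquad e(\sigma)=\sum_{k\in\D}\alpha_kr^\sigma_k+\sum_{j:\,\sigma(j)\notin\D}\rho_j.
\]
If $\sigma(H)\subseteq\D$, then $r^\sigma$ is feasible in \eqref{eq:cover}, so $e(\sigma)\ge\kappa_H(\bw)$. If $\sigma(j)\notin\D$, move $j$ to a knot in $\D_j$ with index $\beta_j$. This lowers $e(\sigma)$ by at least $(1-\beta_j)\rho_j>0$. Consequently $e(\sigma)>\kappa_H(\bw)$ unless $\sigma(H)\subseteq\D$ and $r^\sigma\in\mathcal R$. For the assignments that remain, $g_\sigma(Z)$ is independent of $W$.

\emph{Optimal assignments.} Fix $r\in\mathcal R$, write $v^{-r}z=(v^{-r_k}z_k)_{k\in\D}$, and let
\[
h_v(z)=\sum_{\sigma:\ \sigma(H)\subseteq\D,\ r^\sigma=r}g_\sigma(v^{-r}z).
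\]
Then $h_v(z)\le M\prod_{k\in I_r}\min(1,z_k)$. Any other $\sigma$ with values in $\D$ has $r^\sigma_k>r_k$ for some $k$, since $r$ is optimal, and so $g_\sigma(v^{-r}z)\to0$. Thus, for $z$ with positive coordinates,
\[
\lim_{v\to0}h_v(z)=\lim_{v\to0}g_0(v^{-r}z)=\prod_{j\in T_r}\Big\{1-\exp\Big(-\sum_{k\in I_r}b^r_{kj}z_k\Big)\Big\}=:h(z)>0.
\]
For $k\in I_r$, the density of $v^{r_k}Z_k$ divided by $v^{\alpha_kr_k}$ is at most $M\nu_{\alpha_k}$ and converges to $\nu_{\alpha_k}$. For $k\in\D\setminus I_r$, the law of $v^{r_k}Z_k$ is fixed. Dominated convergence gives
\[
v^{-\kappa_H(\bw)}\,\E h_v(v^rZ)\longrightarrow\int h(z)\prod_{k\in I_r}\nu_{\alpha_k}(z_k)\,dz_k\in(0,\infty).
\]
Each $k\in I_r$ has a private site in $T_r$ for the array $b^r$, as otherwise $r_k$ could be lowered. By Lemma~\ref{lem:q}, the limit is $q(I_r,T_r;b^r)$. Summing over $r$ and multiplying by \eqref{eq:W} completes the proof.
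\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eta}]
(a) Here $\rho_j=1/\alpha$ on $H$. The minimizers are $1/\alpha$ times the indicators of the covers of size $m$, and $T_r=H$.

(b) If either site is light, the exponent is $2$. If both are heavy, the value of \eqref{eq:cover} is at most $2$, since each constraint can be met at cost $1$. Meeting the two constraints with distinct knots costs at least $2$. The least cost of meeting both with one knot is $\alpha_{ij}/\min(\beta_i,\beta_j)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:free}}\label{proof:free}
We use the following comparison. Let $\pi_k,\pi_k'$ be finite measures on $[0,\infty)$ with $\pi_k'[y,\infty)\le\varepsilon_k\pi_k[y,\infty)$ for all $y\ge0$. If $h\ge0$ is continuous and nondecreasing in each coordinate, then
\begin{equation}\label{eq:compare}
\int h\,d\bigotimes_k\pi'_k\le\Big(\prod_k\varepsilon_k\Big)\int h\,d\bigotimes_k\pi_k.
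\end{equation}
In one dimension this holds because the upper level sets of $h$ are half-lines. The general case follows by changing one coordinate at a time.

Let $\mathcal K=\{z\in\mathbb C:|z|=2/5\}\cup[2/5,\infty)$. For a complex measure $\mu$ on $\mathcal K$, let $\mu^\#$ be the image of its total variation under $z\mapsto\max(1,|z|)$.

\begin{lemma}\label{lem:contour}
\begin{enumerate}[(a)]
\item For each $p>0$ there is a complex measure $\mu_p$ on $\mathcal K$ with $\int e^{-sz}\mu_p(dz)=s^p$ for all $s\ge0$, and
\[
\mu_p^\#[0,\infty)\le2\,\Gamma(1+p)(5/2)^p,\qquad \mu_p^\#[y,\infty)\le\Gamma(1+p)\,y^{-p}\quad(y>1).
\]
\item Let $g$ be as in \eqref{eq:g}, with $\sum_kb_{kj}\le1$ for every $j$, and let the $\pi_k$ be probability measures on $[0,\infty)$. For $k$ in a set $I$, let $\zeta_k$ be a complex measure on $\mathcal K$ with $\zeta_k^\#[y,\infty)\le\varepsilon_k\pi_k[y,\infty)$ for all $y\ge0$. Then
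\[
\Big|\int g\,d\Big(\bigotimes_{k\in I}\zeta_k\otimes\bigotimes_{k\notin I}\pi_k\Big)\Big|\le\Big(\prod_{k\in I}\varepsilon_k\Big)\int g\,d\bigotimes_k\pi_k.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $s>0$, Hankel's formula for the reciprocal gamma function gives
\[
s^p=\frac{\Gamma(1+p)}{2\pi \mathrm{i}}\int e^{su}u^{-p-1}\,du.
\]
The contour comes from $-\infty$ below the negative axis, circles the origin at radius $2/5$, and returns above the axis. Substituting $z=-u$ defines $\mu_p$. The circle has total variation $\Gamma(1+p)(5/2)^p$. The two rays combine into a density of modulus
\[
\Gamma(1+p)\,\frac{|\sin\pi p|}{\pi}\,z^{-p-1}\le\Gamma(1+p)\,p\,z^{-p-1}.
\]
Both bounds follow, and the identity extends to $s=0$ by dominated convergence.

(b) Take $z$ in the domain of integration and fix a site $j$. Let $t$ be the sum of $b_{kj}z_k$ over those $k$ with $z_k\in[0,\infty)$. Let $u\le1$ be the sum of $b_{kj}$ over the remaining $k$, all of which belong to $I$ and have $|z_k|=2/5$. The $j$th factor of $g$ has modulus at most
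\[
1-e^{-t}+e^{-t}(e^{2u/5}-1)\le1-e^{-t-u},
\]
because the convex function $e^{2u/5}+e^{-u}$ is at most $2$ at both ends of $[0,1]$. Hence $|g(z)|\le g(z^*)$, where $z_k^*=\max(1,|z_k|)$ for $k\in I$ and $z^*_k=z_k$ otherwise. Now apply \eqref{eq:compare}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
In \eqref{eq:g}, take $T=J$ and $b_{kj}=\lambda_ja_{kj}v^{-1/\alpha_k}$. By \eqref{eq:P}, $\sum_kb_{kj}^{\alpha_k}=v_j/v\le1$, and hence $\sum_kb_{kj}\le1$. Let $\pi_k$ be the law of $v^{1/\alpha_k}Z_k$, so that $P_J(\bv)=\int g\,d\bigotimes_k\pi_k$. Put
\[
\zeta_k=-\sum_{i\ge2}\frac{(-v)^i}{i!}\,\mu_{i\alpha_k}.
\]
Since $\Gamma(1+i\alpha_k)\le i!$ and $v\le1/10$, the series converges in total variation, and
\[
\zeta_k^\#[0,\infty)\le2\sum_{i\ge2}(5v/2)^i\le17v^2,\qquad \zeta_k^\#[y,\infty)\le2v^2y^{-\alpha_k}\quad(y>1).
\]
By \eqref{eq:tail} and $\Gamma(1-\alpha_k)\ge1$, we also have $\pi_k[y,\infty)\ge0.95\,v\min(1,y^{-\alpha_k})/\Gamma(1-\alpha_k)$. Thus Lemma~\ref{lem:contour}(b) applies with $\varepsilon_k=18\,\Gamma(1-\alpha_k)v$.

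The measure $\pi_k+\zeta_k$ has Laplace transform $1-vs^{\alpha_k}$. By \eqref{eq:g} and \eqref{eq:q},
\[
\int g\,d\bigotimes_k(\pi_k+\zeta_k)=\sum_{A\subseteq J}(-1)^{|A|}\prod_k\{1-v\,b_k(A)^{\alpha_k}\}=Q.
\]
Expanding the product measure gives $|Q-P_J(\bv)|\le P_J(\bv)\sum_{I\ne\emptyset}\prod_{k\in I}\varepsilon_k$, as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}\label{proof:high}
\begin{proof}[Proof of the bound \eqref{eq:high}]
All constants depend only on $K$, $\alpha$, the $\gamma_k$ and $\omega_*$. We may assume that $\Delta$, and hence $v$, is smaller than any given constant of this kind. Let $\ell=\log(3+n_H)$ and $R=\sum_{k\notin\D}Z_k$. Let $G$ be the conditional expectation of $\prod_{j\in H}(1-e^{-\lambda_jS_j})$ given the tilted variables. With $W$ as in Section~\ref{proof:main}, we have $P_J(v\one)=\E(WG)$. Also $C_J=C_HC_L$, where $C_\emptyset=1$. If $H=\emptyset$, then $G=1$ and only Step~3 is needed.

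\emph{Step 1: the un-tilted knots.} In \eqref{eq:g}, take $T=H$ and $b_{kj}=(\omega_{kj}/c_j)^{1/\alpha}$ for $k\in\D$, so that $\sum_kb_{kj}^\alpha=1$. Put $\Phi(t)=\E g(t^{1/\alpha}Z)$ and $q_I=q(I,H;b)$. Proposition~\ref{prop:free}, applied to the weights $\omega_{kj}/c_j$, gives
\[
\Phi(t)=\{1+O(t)\}\sum_{I\subseteq\D}q_It^{|I|},\qquad 0<t\le v.
\]
If $I$ misses $\D_j$, the terms for $A$ and $A\cup\{j\}$ in \eqref{eq:q} cancel, so $q_I=0$. Thus the polynomial starts with $C_Ht^m$.

We next bound its coefficients. Apply Lemma~\ref{lem:contour}(b) with $\zeta_k=\mu_\alpha$ and $\pi_k$ the law of $Z_k$ for $k\in I$, and with $\pi_k$ the point mass at zero for $k\notin I$. Using \eqref{eq:tail} and the monotonicity of $g$, we obtain
\[
|q_I|\le M\Phi(1)\le M\Big\{\Pr\Big(\max_{k\in\D}Z_k>\ell/2\Big)+(1-e^{-\ell/2})^{n_H}\Big\}\le M\ell^{-\alpha}.
\]
In a cover of size $m$ every knot has a private site, so Lemma~\ref{lem:q} applies and $q_I\ge0$. By \eqref{eq:nondeg}, each $j\in H$ has $b_{kj}\ge b_*:=(\omega_*/K)^{1/\alpha}$ for some $k\in I_*$. The integrand for $q_{I_*}$ is therefore at least $(1-e^{-2\ell})^{n_H}\ge1/2$ when $z_k\ge2\ell/b_*$ for all $k\in I_*$. Hence $C_H\ge\ell^{-\alpha m}/M$, and
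\begin{equation}\label{eq:Phi}
\Phi(t)=C_Ht^m\{1+O(t\ell^{\alpha(m-1)})\},\qquad0<t\le v.
\end{equation}

\emph{Step 2: the effect of tilted knots on heavy sites.} For $j\in H$ we have $c_j\ge\omega_*$ and $c_j\lambda_j^\alpha\le v\le c_j\lambda_j^\alpha+M\lambda_j$. Hence $v'\le c_j\lambda_j^\alpha\le v$, where $v'=v-Mv^{1/\alpha}>0$. It follows that
\[
\Phi(v')\le G\le h\{(v/\omega_*)^{1/\alpha}R\},\qquad h(s)=\E\prod_{j\in H}\Big\{1-\exp\Big(-s-v^{1/\alpha}\sum_{k\in\D}b_{kj}Z_k\Big)\Big\}.
\]
Let $Z'$ be an independent copy of $Z$. On the un-tilted coordinates, $v^{1/\alpha}Z+s^{1/\alpha}Z'$ has the law of $(v+s)^{1/\alpha}Z$. Moreover, $\E\exp(-s^{1/\alpha}\sum_kb_{kj}Z'_k)=e^{-s}$. Association of $Z'$, used conditionally on $Z$, therefore gives $h(s)\le\Phi(v+s)$. By \eqref{eq:tail} and \eqref{eq:compare},
\[
h(s)\le\Phi(v+s)\le M(1+s/v)^K\Phi(v),\qquad s\ge0.
\]
Since $1-e^{-s-t}=(1-e^{-t})+e^{-t}(1-e^{-s})$, the function $h$ is a polynomial in $1-e^{-s}$ with nonnegative coefficients and constant term $\Phi(v)$. For $s\le v$, this gives
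\[
h(s)\le\Phi(v)+\frac{1-e^{-s}}{1-e^{-v}}\,h(v)\le\Phi(v)(1+Ms/v).
\]
Combining the two ranges of $s$, we get
\begin{equation}\label{eq:G}
\Phi(v')\le G\le\Phi(v)\big\{1+Mv^{1/\alpha-1}R+M(v^{1/\alpha-1}R)^K\big\}.
\end{equation}

\emph{Step 3: the light sites.} For $j\in L$, put $\bar S_j=S_j/c_j$. Then $\E\bar S_j=1$, and $\bar S_j\le MR$ because $c_j\ge a_{kj}\E Z_k$ for every tilted $k$. Hence $y-My^2\le-\log\E e^{-y\bar S_j}\le y$ for $y\ge0$, which gives $v\le\lambda_jc_j\le v+Mv^2$. Let $\Pr^*$ be the law with density $\prod_{j\in L}\bar S_j/C_L$ relative to $\Pr$. Then
\begin{equation}\label{eq:star}
P_J(v\one)=C_Lv^{n_L}\,\E^*(W^*G),\qquad W^*=\prod_{j\in L}\frac{1-e^{-\lambda_jS_j}}{v\bar S_j}.
\end{equation}
The inequalities $te^{-t/2}\le1-e^{-t}\le t$ show that
\[
1-Mn_LvR\le W^*\le(1+Mv)^{n_L}.
\]
Expanding $\prod_L\bar S_j$ shows that, under $\Pr^*$, the law of $Z$ is a mixture of product laws. In each of them, every tilted $Z_k$ is biased by a power $Z_k^d$ with $0\le d\le n_L$. By \eqref{eq:mom}, $\E Z_k^{d+i}/\E Z_k^d\le M(1+d)^i$ for integers $1\le i\le K$. Thus $\E^*R^i\le M(1+n_L)^i$ for these $i$.

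Insert these bounds and \eqref{eq:G} into \eqref{eq:star}. By \eqref{eq:Phi}, both $\Phi(v)$ and $\Phi(v')$ equal $C_Hv^m\{1+O(\Delta)\}$. Therefore $\E^*(W^*G)=C_Hv^m\{1+O(\Delta)\}$, which proves \eqref{eq:high}. Under \eqref{eq:range}, $\Delta\to0$.
\end{proof}

\begin{proof}[Proof of sharpness]
All three examples satisfy \eqref{eq:nondeg} with $\omega_*=1/2$. ``The ratio'' means $P_J(v\one)/(C_Jv^{m+n_L})$.

\emph{Many heavy sites.} Let $m\ge2$, and take un-tilted knots $0,1,\ldots,m$. For each $k\ge1$, take one site with weight $1$ on knot $k$, and $N$ sites with weight $1/2$ on each of the knots $0$ and $k$. The only smallest cover is $\{1,\ldots,m\}$. Put $b=2^{-1/\alpha}$. Lemma~\ref{lem:q} gives
\[
C_J=\Big\{\int_0^\infty(1-e^{-z})(1-e^{-bz})^N\nu_\alpha(z)\,dz\Big\}^m\le M\ell^{-\alpha m},
\]
where the bound follows on splitting the integral at $\ell/(2b)$. On the other hand, for $v\le1$,
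\[
P_J(v\one)\ge(1-e^{-v})^m\,\E\big(1-e^{-bv^{1/\alpha}Z_0}\big)^{mN}\ge\tfrac12(1-e^{-v})^m\Pr(bv^{1/\alpha}Z_0\ge2\ell).
\]
By \eqref{eq:tail}, the ratio is at least $v\ell^{\alpha(m-1)}/M_0$ for some constant $M_0$. Letting $N\to\infty$ with $v=2M_0\ell^{-\alpha(m-1)}$ keeps it at least $2$.

\emph{Many light sites, $\alpha\le2/3$.} Take a single knot, with variable $Z$ and tilt $\gamma>0$, and let $n_L^2v\to1$. By \eqref{eq:mom}, the density of $Z$ under $\Pr^*$ is at most $M$ times the gamma density with shape $n_L-\alpha$ and rate $\gamma$. Hence $Z/n_L\to1/\gamma$ in $\Pr^*$-probability. As $\log\{(1-e^{-t})/t\}\sim-t/2$ for $t\to0$, we get $\log W^*\to-1/(2\gamma\E Z)$ in $\Pr^*$-probability. Since $W^*$ is uniformly bounded, the ratio tends to $\exp\{-1/(2\gamma\E Z)\}<1$.

\emph{Many light sites, $\alpha>2/3$.} Add to the last example one un-tilted knot, and one site with weight $1/2$ on each knot. Then $m=1$ and $C_H=1$. Now let $n_Lv^{1/\alpha-1}\to1$. Since $n_L^2v\to0$, we have $W^*\to1$ in $\Pr^*$-probability. Moreover, $G=1-\exp(-y^\alpha-yZ)$ with $y\sim v^{1/\alpha}$, so $G/v\to1+1/\gamma$ in $\Pr^*$-probability. By \eqref{eq:star} and Fatou's lemma, the lower limit of the ratio is at least $1+1/\gamma$.
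\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{proof:converse}
\begin{proof}[Proof of (a)]
Necessity follows from association. For sufficiency, note that \eqref{eq:sub} implies $1\le\kappa_B\le n$. For each nonempty $B$, take an un-tilted knot with index $\kappa_B/(n+1)$ and weights $2^{1-n}1\{j\in B\}$. Every site has $\beta_j=1/(n+1)$. By Theorem~\ref{thm:main}, $1/\eta_J$ is the least value of $\sum_i\kappa_{B_i}$ over families with $\bigcup_iB_i\supseteq J$. By \eqref{eq:sub}, this value is $\kappa_J$.
\end{proof}

For a measure $\Lambda$ on $[0,\infty]^n$, write $\Lambda_J(\bv)=\Lambda(\xi:\xi_j<v_j\text{ for all }j\in J)$.

\begin{lemma}\label{lem:poly}
Let $(\kappa_J)$ satisfy \eqref{eq:sub}. There are polynomials $\Pi_J$, depending only on $(\kappa_J)$, with the following property. For any max-id vector with continuous margins and exponent measure $\Lambda$, and any $\bx\in(0,\infty)^n$, the limits $\lim_{v\to0}v^{-\kappa_J}P_J(v\bx)$ exist and are finite for all $J$ if and only if the same is true of $\phi_J(\bx)=\lim_{v\to0}v^{-\kappa_J}\Lambda_J(v\bx)$. In that case
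\[
\lim_{v\to0}v^{-\kappa_J}P_J(v\bx)=\Pi_J\{\phi_B(\bx):\emptyset\ne B\subseteq J\}.
\]
If the last inequality in \eqref{eq:sub} is always strict, then $\Pi_J(\phi)=\phi_J$.
\end{lemma}
\begin{proof}
Put $\tilde P_B=(-1)^{|B|}P_B(v\bx)$ and $\tilde\Lambda_B=(-1)^{|B|}\Lambda_B(v\bx)$. Both are $O(v)$. By \eqref{eq:exponent} and inclusion--exclusion, for every $A$,
\[
1+\sum_{\emptyset\ne B\subseteq A}\tilde P_B=\exp\Big(\sum_{\emptyset\ne B\subseteq A}\tilde\Lambda_B\Big).
\]
Expand the exponential, or the logarithm, and apply M\"obius inversion in $A$. For small $v$, this gives
\[
\tilde P_J=\sum_{i\ge1}\frac1{i!}\sum\tilde\Lambda_{B_1}\cdots\tilde\Lambda_{B_i},\qquad
\tilde\Lambda_J=\sum_{i\ge1}\frac{(-1)^{i-1}}{i}\sum\tilde P_{B_1}\cdots\tilde P_{B_i}.
\]
The inner sums run over nonempty sets $B_1,\ldots,B_i$ with union $J$, and have at most $2^{ni}$ terms. The terms with $i>n$ thus add up to $O(v^{n+1})=o(v^{\kappa_J})$. Each of the finitely many others has $\kappa_{B_1}+\cdots+\kappa_{B_i}\ge\kappa_J$. Both implications follow, and $\Pi_J$ collects the terms of the first series for which equality holds. Under strict subadditivity, only $i=1$ contributes.
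\end{proof}

\begin{proof}[Proof of (b)]
Under either hypothesis, $(\kappa_J)$ satisfies \eqref{eq:sub}. If $Y$ is max-id, let $\Lambda$ be its exponent measure. Otherwise, let $\Lambda$ be the law of $(-\log F^Y_j(Y_j))_{j\le n}$, so that $\Lambda_J=P_J^Y$. In both cases Lemma~\ref{lem:poly} gives
\begin{equation}\label{eq:target}
v^{-\kappa_J}\Lambda_J(v\bx)\to\phi_J(\bx)<\infty,\qquad C_J^Y(\bx)=\Pi_J\{\phi(\bx)\}.
\end{equation}
Each $\phi_J$ is nondecreasing and homogeneous of degree $\kappa_J$, and $\phi_{\{j\}}(\bx)=x_j$. Write $\mathcal X=[\varepsilon,1/\varepsilon]^n$.

\emph{Step 1: one spectral measure for each tail order.} Fix a value $\theta$ taken by $(\kappa_J)$. Let
\[
\mathcal F=\{J:\kappa_J\ge\theta\},\qquad \varrho(\xi)=\min_{J\in\mathcal F}\max_{j\in J}\xi_j,\qquad \mathcal E=\{\xi\in[0,\infty]^n:\varrho(\xi)<\infty\}.
\]
The space $\mathcal E$ is locally compact. The boxes $O_{J,\bx}=\{\xi:\xi_j<x_j\text{ for all }j\in J\}$, $J\in\mathcal F$, are open and relatively compact in it, and countably many of them cover it. Since $\mathcal F$ is closed under taking supersets, they form a $\pi$-system that generates its Borel sets.

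The measures $v^{-\theta}\Lambda(v\,\cdot)$ give $O_{J,\bx}$ a mass tending to $\phi_J^\theta(\bx):=\phi_J(\bx)1\{\kappa_J=\theta\}$. Along some sequence $v\to0$, they therefore converge vaguely on $\mathcal E$ to a Radon measure $\Lambda^\theta$. For $s<1$, the portmanteau inequalities give
\[
s^\theta\phi^\theta_J(\bx)\le\Lambda^\theta(\overline{O_{J,s\bx}})\le\Lambda^\theta(O_{J,\bx})\le\phi^\theta_J(\bx).
\]
Hence $\Lambda^\theta(O_{J,\bx})=\phi_J^\theta(\bx)$. By uniqueness on the $\pi$-system, $\Lambda^\theta(s\,\cdot)=s^\theta\Lambda^\theta$ for all $s>0$. In particular, $\Lambda^\theta(\varrho=0)=0$. Let $\Xi(\cdot)=\Lambda^\theta(0<\varrho<1,\ \xi/\varrho\in\cdot)$, a finite measure on the compact set $\{\varrho=1\}$. Polar decomposition yields
\begin{equation}\label{eq:spectral}
\phi^\theta_J(\bx)=\int\Big(\max_{j\in J}\frac{\xi_j}{x_j}\Big)^{-\theta}\,\Xi(d\xi),\qquad J\in\mathcal F.
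\end{equation}
Let $B(\xi)=\{j:\xi_j<\infty\}$, which belongs to $\mathcal F$. The left side of \eqref{eq:spectral} vanishes when $\kappa_J>\theta$. Hence $\kappa_{B(\xi)}=\theta$ for $\Xi$-almost every $\xi$.

\emph{Step 2: discretization.} On $\{\varrho=1\}$ we have $\max_{j\in J}\xi_j\ge1$ for $J\in\mathcal F$. The integrand in \eqref{eq:spectral} is therefore finite and continuous on the compact metrizable space $\{\varrho=1\}\times\mathcal X$. On this space it is also unchanged when each $\xi_j$ is replaced by $\max(\xi_j,\varepsilon^2)$.

Partition $\{\varrho=1,\ \kappa_{B(\xi)}=\theta\}$ into finitely many Borel cells of small diameter. For each cell $k$ of mass $p_k>0$, choose a point $\xi^k$ in it, and put
\[
\theta_k=\theta,\qquad b_{kj}=p_k^{1/\theta}/\max(\xi_j^k,\varepsilon^2).
\]
Do this for every value $\theta$. We obtain finitely many nonnegative vectors $b_k$, whose supports $B_k$ satisfy $\kappa_{B_k}=\theta_k$. By uniform continuity, the functions
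\[
\hat\phi_J(\bx)=\sum_{k:\,\theta_k=\kappa_J}\min_{j\in J}(b_{kj}x_j)^{\kappa_J}
\]
can be made arbitrarily close to $\phi_J$, uniformly on $\mathcal X$ and for all $J$. In particular, $\sum_{k:\theta_k=1}b_{kj}=\hat\phi_{\{j\}}(\one)$ is arbitrarily close to $1$. After dividing the $b_{kj}$ with $\theta_k=1$ by this sum, we may assume that it equals $1$ for every $j$, while the approximation remains arbitrarily good.

\emph{Step 3: the model.} Let $0<\beta<1/n$. For each $k$, take an un-tilted knot with
\[
\alpha_k=\beta\theta_k,\qquad \omega_{kj}=(t_jb_{kj})^{\theta_k},
\]
where $t_j>0$ is chosen so that $\sum_k\omega_{kj}=1$. By \eqref{eq:P}, $y_j=t_j\lambda_j^\beta$ solves $\sum_k(b_{kj}y_j)^{\theta_k}=v_j$. Thus $y_j\sim v_j$ as $v_j\to0$. By inclusion--exclusion, the exponent measure $\Lambda'$ of this model satisfies
\[
\Lambda'_J(\bv)=\sum_k\sum_{\emptyset\ne A\subseteq J}(-1)^{|A|+1}\Big\{\sum_{j\in A}(b_{kj}y_j)^{1/\beta}\Big\}^{\beta\theta_k}.
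\]
The inner sum cancels unless $J\subseteq B_k$, and in that case $\theta_k\ge\kappa_J$. Therefore
\[
v^{-\kappa_J}\Lambda'_J(v\bx)\to\phi'_J(\bx):=\sum_{k:\,\theta_k=\kappa_J}\ \sum_{\emptyset\ne A\subseteq J}(-1)^{|A|+1}\Big\{\sum_{j\in A}(b_{kj}x_j)^{1/\beta}\Big\}^{\beta\kappa_J}.
\]
As $\beta\to0$, each power of a sum tends to $\max_{j\in A}(b_{kj}x_j)^{\kappa_J}$, uniformly on $\mathcal X$. The alternating sum of these maxima is the minimum over $J$. Hence $\phi'_J\to\hat\phi_J$ uniformly on $\mathcal X$.

By Lemma~\ref{lem:poly}, the model has $v^{-\kappa_J}P_J(v\bx)\to\Pi_J\{\phi'(\bx)\}$, with the same polynomials as in \eqref{eq:target}. On $\mathcal X$, the $\phi_J$ are bounded and $C_J^Y(\bx)\ge C_J^Y(\varepsilon\one)>0$. Choose first the cells and then $\beta$ sufficiently small. Then $\Pi_J\{\phi'(\bx)\}/C_J^Y(\bx)$ is within $\varepsilon$ of $1$ for all $J$ and all $\bx\in\mathcal X$. These limits are thus positive, so $1/\eta_J=\kappa_J$ and $C_J(\bx)=\Pi_J\{\phi'(\bx)\}$.
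\end{proof}

\end{document}
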